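# Posterior Consistency for Kullback-Leibler Information Established by Dominated Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Viele (2007). For independent, identically distributed discrete data, and assuming that five auxiliary series converge, the theorem says that a Dirichlet Process posterior consistently estimates the Kullback-Leibler information from the true distribution to a fixed model. Each summand of the information is bounded by an affine function of one probability, so its expected error has a summable bound that is free of the sample size. Dominated convergence then finishes the proof. The argument requires only that the true distribution and the base distribution have finite cross-entropy relative to the model, which is strictly weaker than the original assumption.

**Keywords:** Dirichlet Process, Kullback-Leibler Information, Consistency, Dominated Convergence

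## 1 Introduction

A model for count data is seldom exactly right, so it is useful to measure how far wrong it is. If the data come from $P_0=(p_i)$ and the model is $D=(d_i)$, a natural measure is the Kullback-Leibler (KL) information

$$KL(P_0,D)=\sum_i p_i\ln\frac{p_i}{d_i}.$$

Viele (2007) estimates this quantity by giving the unknown distribution a Dirichlet Process prior. The main theorem of that paper (Theorem 3.2) shows, under a summability assumption, that the induced posterior concentrates at the true value. Consistency for the individual probabilities is classical (Freedman 1963), but it does not settle the question, because information measures on an infinite alphabet are discontinuous (Ho and Yeung 2009).

Our purpose is to prove Viele's theorem in full by a simpler argument. The original proof, the only one we know of, begins with the exact unconditional variance of each posterior coordinate. It then uses Chebyshev's inequality and an infinite union bound to place all coordinates under a shrinking envelope, expands the information along that envelope, and obtains the matching lower bound by a separate truncation. We replace these steps with one elementary inequality and dominated convergence for series.

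The ideas have precedents in work on entropy. The closest is Antos and Kontoyiannis (2001), who prove consistency of plug-in estimates for a class of additive functionals that includes entropy. Dominated convergence is applied to the entropy of deterministic sequences by Simon (in the appendix to Lieb and Ruskai 1973), and by Piera and Parada (2009), who assume uniformly bounded probability ratios. Controlling entropy through a linear functional is familiar from statistical mechanics, where the functional is the mean energy (Wehrl 1978). On the Bayesian side, Archer, Park, and Pillow (2014) study consistency of posterior mean entropies through explicit formulas. Our proof invokes none of these results. What it adds is the observation that, for Viele's problem, domination is needed only after taking expectations, and there the mean of the Dirichlet Process supplies it.

Section 2 fixes the notation and gives the inequality. Section 3 states the results and compares the assumptions through examples, and Section 4 discusses the reach of the argument. The whole proof of Viele's theorem consists of inequality (2), Lemma 3.1, and the first part of the Appendix.

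## 2 Method

### 2.1 Prior and Posterior Distributions

Let $D$, $P_0$, and $Q$ be distributions on the nonnegative integers with probabilities $d_i$, $p_i$, and $q_i$. The observations $X_1,X_2,\ldots$ are independent with distribution $P_0$. The first $n\ge1$ of them have joint law $P_0^n$ and empirical distribution $\hat P_n=(\hat p_{in})$.

Fix $\gamma\ge0$ and let $\pi_n$ be the Dirichlet Process with base measure $n\hat P_n+\gamma Q$. For $\gamma>0$ this is the posterior under the Dirichlet Process prior with base measure $\gamma Q$ (Ferguson 1973), and $\gamma=0$ is the usual noninformative case. Let $\tilde P_n=(\tilde p_{in})$ be a draw from $\pi_n$. The symbols $E$ and $\Pr$ refer to the data and the draw jointly.

By the definition of the Dirichlet Process, $\tilde p_{in}$ given the data has a (possibly degenerate) Beta distribution with

$$\text{mean }\ \bar p_{in}=\frac{n\hat p_{in}+\gamma q_i}{n+\gamma},\qquad \text{variance }\ \frac{\bar p_{in}(1-\bar p_{in})}{n+\gamma+1}\le\frac1n. \tag{1}$$

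An index with $p_i=q_i=0$ almost surely receives no mass from $\hat P_n$ or $\tilde P_n$, and we omit such indices throughout.

### 2.2 Bounding the Summands

For $d_i>0$ let $\phi_i(t)=t\ln(t/d_i)$, with $\phi_i(0)=0$. This function is continuous on $[0,1]$. The inequalities $\ln x\ge 1-1/x$ and $\ln t\le0$ give $t-d_i\le\phi_i(t)\le t\ln(1/d_i)$, and hence

$$|\phi_i(t)|\le d_i+t\ln\frac1{d_i},\qquad 0\le t\le1. \tag{2}$$

The right side is affine in $t$, so for random $t$ its expectation depends only on the mean of $t$.

## 3 Discrete Distributions

### 3.1 Theoretical Results

Viele's assumption is the following.

**(V)** For some $\eta$, with $b_i=\max(p_i^\eta,q_i^\eta)$, each of these series has a finite sum:

$$\sum p_i^{1-2\eta},\qquad \sum q_i^{1-2\eta},\qquad \sum b_i,\qquad \sum b_i\ln\frac{p_i}{d_i},\qquad \sum b_i\ln\Big(1+\frac{b_i}{p_i}\Big).$$

We use only that $P_0$ and $Q$ have finite cross-entropy relative to $D$.

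**(C)** $\displaystyle\sum (p_i+q_i)\ln\frac1{d_i}<\infty$.

**Lemma 3.1** *Condition (V) implies condition (C).*

**Proof:** The terms of the last two series in (V) are finite, so $p_i>0$ and $d_i>0$. Since $b\ln(1/b)\le1$ for $b>0$,

$$0\le b_i\ln\frac1{d_i}=b_i\ln\frac{p_i}{d_i}+b_i\ln\frac{b_i}{p_i}+b_i\ln\frac1{b_i}\le b_i\ln\frac{p_i}{d_i}+b_i\ln\Big(1+\frac{b_i}{p_i}\Big)+1.$$

A convergent series has bounded terms, so both $b_i\ln(1/d_i)$ and $b_i$ are bounded. Let $K$ bound their product. The definition of $b_i$ gives $p_i+q_i\le b_i^2\,(p_i^{1-2\eta}+q_i^{1-2\eta})$, so

$$\sum(p_i+q_i)\ln\frac1{d_i}\le K\sum\big(p_i^{1-2\eta}+q_i^{1-2\eta}\big)<\infty.\qquad\blacksquare$$

Write $N_\epsilon$ for the set of distributions $F$ with $|KL(F,D)-KL(P_0,D)|<\epsilon$.

**Theorem 3.2** *Let $\gamma\ge0$ and assume (C), which holds in particular under (V). Then $KL(P_0,D)$ is finite and*

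$$\lim_n E\,\big|KL(\tilde P_n,D)-KL(P_0,D)\big|=0. \tag{3}$$

*Consequently, for every $\epsilon>0$,*

$$\lim_n P_0^n\big(\pi_n(N_\epsilon)>1-\epsilon\big)=1. \tag{4}$$

**Proof:** Given in the Appendix.

The implication from (V) to (4) is Viele's Theorem 3.2. The same proof covers the companion result for the empirical distribution, Viele's Theorem 3.3.

**Theorem 3.3** *If $\sum p_i\ln(1/d_i)<\infty$, and in particular under (V), then $KL(\hat P_n,D)$ converges to $KL(P_0,D)$ in mean, hence in probability.*

**Proof:** Given in the Appendix.

We claim no novelty for the statement of Theorem 3.3. It also follows from the entropy result of Antos and Kontoyiannis (2001) and the law of large numbers.

### 3.2 Examples

These examples describe the scope of condition (C). They play no part in the proofs.

#### 3.2.1 Poisson Models

Let $D=Q$ be Poisson with positive mean. The inequality $t\ln(t/r)\ge-r$, applied with $t=p_i$ and $r=\sqrt{d_i}$, gives

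$$\frac12\sum p_i\ln\frac1{d_i}\le KL(P_0,D)+\sum\sqrt{d_i}.$$

Both $\sum\sqrt{d_i}$ and $\sum d_i\ln(1/d_i)$ are finite. Thus (C) holds, and Theorem 3.2 applies, for every $P_0$ with $KL(P_0,D)<\infty$.

Condition (V) is strictly stronger. It fails here whenever $P_0$ has finite support, since the fifth series then has infinite terms. It also fails for $p_i\propto(i+1)^{-3}$, where the first series requires $\eta<1/3$ and the third requires $\eta>1/3$. Condition (C) holds in both cases, because $\ln(1/d_i)=O(i\ln i)$.

#### 3.2.2 A Model with Heavy Tails

For general $D$, finiteness of $KL(P_0,D)$ and $KL(Q,D)$ does not imply (4). Divide the nonnegative integers into blocks of sizes $\lceil\exp(4^k)\rceil$ for $k\ge1$. Let $P_0=Q=D$ spread mass $2^{-k}$ evenly over block $k$, so that both informations are zero.

For $n=2^k$, with probability at least $1-e^{-1}$ the sample contains a point $i$ of block $k$. Given such a sample, $\tilde p_{in}$ is Beta with first parameter at least 1. Its mean is therefore at least $1/(n+\gamma)$, and its second moment is at most twice its squared mean. By the Paley-Zygmund inequality, it exceeds half its mean with posterior probability at least $1/8$. In that case the bounds $\phi_j\ge-d_j$ and $t\ln t\ge-1$ give

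$$KL(\tilde P_n,D)\ge\tilde p_{in}\ln\frac1{d_i}-2\ge\frac{4^k}{2(2^k+\gamma)}-2.$$

The right side tends to infinity, so (4) fails for $\epsilon=1/8$.

## 4 Discussion

The proof uses two facts about the posterior: each coordinate is consistent, and its expectation is at most $p_i+q_i$. The coordinates never have to be controlled simultaneously. This is why no rate of convergence, union bound, or truncation is needed, and why errors in both directions are handled at once.

For a family $D_\Theta$, Viele's Lemma 3.1 passes from a single model to $\inf_\theta KL(P_0,D_\theta)$ under two hypotheses. One is consistency at the minimizing model $D_{\theta_0}$, which Theorem 3.2 supplies whenever (C) holds for $D=D_{\theta_0}$. The other is a smoothness condition on the family, which must still be checked separately. Like the original, our theorem concerns a single Dirichlet Process. Mixtures of such priors can be inconsistent (Freedman and Diaconis 1983), and we make no claim about them.

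## Appendix - Proofs of Theoretical Results

### Proof of Theorem 3.2

By (1), $E(\tilde p_{in}-\bar p_{in})^2\le1/n$, and $\bar p_{in}\to p_i$ by the law of large numbers. Also $E\tilde p_{in}=(np_i+\gamma q_i)/(n+\gamma)$. Hence, for each $i$,

$$\tilde p_{in}\to p_i\ \text{ in probability},\qquad E\tilde p_{in}\le p_i+q_i. \tag{5}$$

Condition (C) forces $d_i>0$, so $\phi_i$ is bounded and continuous on $[0,1]$. The first part of (5) therefore gives

$$e_{in}:=E\,|\phi_i(\tilde p_{in})-\phi_i(p_i)|\to0\qquad(n\to\infty).$$

The second part, together with (2), gives

$$e_{in}\le E|\phi_i(\tilde p_{in})|+|\phi_i(p_i)|\le 2d_i+2(p_i+q_i)\ln\frac1{d_i}.$$

The right side does not depend on $n$ and is summable by (C). So the series defining $KL(P_0,D)$ and, almost surely, $KL(\tilde P_n,D)$ converge absolutely, and dominated convergence yields

$$E\,\big|KL(\tilde P_n,D)-KL(P_0,D)\big|\le\sum_i e_{in}\to0.$$

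This is (3). Two applications of Markov's inequality give (4):

$$P_0^n\big(\pi_n(N_\epsilon^c)\ge\epsilon\big)\le\frac{\Pr(\tilde P_n\notin N_\epsilon)}{\epsilon}\le\frac{E\,|KL(\tilde P_n,D)-KL(P_0,D)|}{\epsilon^2}\to0.\qquad\blacksquare$$

### Proof of Theorem 3.3

Since $\hat P_n$ does not involve $Q$, we may take $Q=P_0$, and then (C) holds. Both parts of (5) hold for $\hat p_{in}$, which is unbiased and consistent for $p_i$. The derivation of (3) used only (2), (5), and (C), so it applies to $\hat P_n$. $\blacksquare$
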